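# Sharp Iteration Bounds for the Conjugate Gradient Method Generated by PRP and HS Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the conjugate gradient formula PH⁺ of Chen and Zhao, which has four positive parameters $\mu_1,\dots,\mu_4$, with the strong Wolfe-Powell line search and constants $0<\delta<\sigma\le 1/2$. The method converges globally on every function that is bounded below and has a Lipschitz gradient if and only if $\mu_1\le\mu_2+\mu_3$. In this range, if the level set is bounded and the Hessian is Lipschitz, it finds a gradient of norm below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. The bound is independent of the dimension and needs no added safeguard. When $\mu_1=\mu_2+\mu_3$ and the gradient has Hölder smoothness of order $p\ge1$, the exact worst-case exponent, over all dimensions and admissible steplengths, is $\max\{2,1+2/p\}$ with a bound on the level set and $2+2/p$ without one. The upper bounds also hold for the hybrid methods of Dai and Yuan and, if $\sigma<1/2$, of Hu and Storey.

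**Key words:** unconstrained optimization, conjugate gradient method, Wolfe-Powell conditions, global convergence, iteration complexity

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. A nonlinear conjugate gradient method for minimizing $f$ computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{0.1}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For fixed $0<\delta<\sigma<1$, the weak Wolfe-Powell (WWP) line search accepts any $\alpha_k>0$ with

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{0.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{0.3}$$

The strong Wolfe-Powell (SWP) line search replaces (0.3) by

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{0.4}$$

Four classical choices of the parameter are

$$\beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{y_k^Td_k},\quad \beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{y_k^Td_k}.$$

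From the first two, Chen and Zhao [1] built the formula

$$\beta^{PH+}_{k+1}=\max\left\{0,\ \frac{\mu_1\|g_{k+1}\|^2-\mu_4|g_{k+1}^Tg_k|}{\mu_2|y_k^Td_k|+\mu_3\|g_k\|^2}\right\},\qquad \mu_1,\dots,\mu_4>0. \tag{0.5}$$

They obtained sufficient descent for $\mu_1\sigma<\mu_2(1-\sigma)$. For a bounded level set and a Lipschitz gradient they proved global convergence, meaning $\liminf\|g_k\|=0$. Their arguments compare (0.5) with $\beta^{DY}$ when $\mu_1\le\mu_2$ and with $\beta^{FR}$ when $\mu_1\le\mu_3$. They give no rate, and they do not reach the case $\mu_1=\mu_2+\mu_3$. That case is the one tested in [1], and it is the one that reduces to the linear conjugate gradient method on convex quadratics with exact line search.

The convergence theorems of Al-Baali [2], Gilbert and Nocedal [3], Hu and Storey [4], and Dai and Yuan [5, 6] are also qualitative. For steepest descent, by contrast, the bound $O(\varepsilon^{-2})$ is classical and essentially sharp [7]. Bounds of this order have been proved for conjugate gradient schemes that test each direction and replace it when it is unsuitable. Such schemes were given by Chan-Renous-Legoubin and Royer [8], Neumaier, Kimiaei and Azmi [9], and Kimiaei and Babaie-Kafaki [10]. Das Gupta, Freund, Sun and Taylor [11] obtained rates for the unmodified PRP and FR methods on strongly convex functions with exact line search. Accelerated methods of a different type do better than $\varepsilon^{-2}$ when the Hessian is Lipschitz [12]. We know of no earlier $O(\varepsilon^{-2})$ bound on nonconvex functions for (0.5) with $\mu_1=\mu_2+\mu_3$, or for the hybrid formulas of [4, 5].

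We prove such a bound and determine how much smoothness it requires. Section 1 describes a class of formulas containing these methods. Section 2 gives the convergence theorem with its rate. Section 3 shows by examples that, for PH⁺, the exponents and the parameter range cannot be improved. Section 4 contains the conclusions.

## 1 Algorithm

Put $h_k=-g_k^Td_k$. The sufficient descent condition is

$$h_k\ge c\|g_k\|^2\quad\text{for all }k, \tag{1.1}$$

with a constant $c\in(0,1]$. Fix $\lambda\in[0,1]$ and $\gamma,\theta\in(0,1]$. We consider parameters of the form

$$\beta_{k+1}=\rho_k\frac{\|g_{k+1}\|^2}{B_k},\qquad B_k=\lambda\|g_k\|^2+(1-\lambda)y_k^Td_k,\qquad 0\le\rho_k\le\gamma, \tag{1.2}$$

subject to

$$\rho_k\le1-\theta\quad\text{whenever}\quad g_{k+1}^Tg_k\ge\tfrac12\|g_{k+1}\|^2. \tag{1.3}$$

The denominator $B_k$ comes from Dai and Yuan [6]. Condition (1.3) is a mild relative of Powell's restart test [13].

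After a WWP step along a descent direction we have $y_k^Td_k>0$. Hence, if $\mu_1\le\mu_2+\mu_3$, formula (0.5) satisfies (1.2) and (1.3) with

$$\lambda=\frac{\mu_3}{\mu_2+\mu_3},\qquad \gamma=\frac{\mu_1}{\mu_2+\mu_3},\qquad \theta=\min\left\{1,\frac{\mu_4}{2(\mu_2+\mu_3)}\right\}. \tag{1.4}$$

The descent property follows by an induction in the manner of [2].

**Theorem 1.1** Let $\beta_{k+1}$ satisfy (1.2). Suppose that either

(a) the SWP line search is used and $\gamma\sigma<1+\sigma-2\lambda\sigma$, or

(b) the WWP line search is used and $\gamma<1-\lambda$.

Then, as long as the gradients are nonzero, $B_k>0$ and

$$c\|g_k\|^2\le h_k\le\frac{\|g_k\|^2}{1-\sigma}, \tag{1.5}$$

where $c=1-\gamma\sigma/(1+\sigma-2\lambda\sigma)$ in case (a) and $c=1-\gamma/(1-\lambda)$ in case (b).

**Proof** We have $h_1=\|g_1\|^2$. Assume (1.5) for $k$, and put $\zeta_k=g_{k+1}^Td_k\ge-\sigma h_k$. Then

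$$B_k\ge\lambda(1-\sigma)h_k+(1-\lambda)(h_k+\zeta_k)\ge(1-\sigma)h_k>0, \tag{1.6}$$

and

$$h_{k+1}=\|g_{k+1}\|^2\left(1-\rho_k\zeta_k/B_k\right). \tag{1.7}$$

If $\zeta_k\le0$, the last factor lies between $1$ and $1+\sigma/(1-\sigma)$. If $\zeta_k>0$, it is at most $1$. In that event the first inequality of (1.6) gives $B_k\ge(1+\sigma-2\lambda\sigma)\zeta_k/\sigma$ in case (a), because $h_k\ge\zeta_k/\sigma$. It gives $B_k\ge(1-\lambda)\zeta_k$ in case (b). So the factor is at least $c$. ∎

We next rescale the directions so that the multiplier in their recursion never exceeds one. Rescalings of this kind are used in [6]. Put

$$Q_k=\lambda\|g_k\|^2+(1-\lambda)h_k,\qquad v_k=d_k/Q_k.$$

By (1.1),

$$c\|g_k\|^2\le Q_k\le h_k/c. \tag{1.8}$$

**Theorem 1.2** Under the hypotheses of Theorem 1.1, there are numbers $\xi_k$ such that

$$v_{k+1}=\xi_kv_k-\frac{g_{k+1}}{Q_{k+1}},\qquad 0\le\xi_k\le1-(1-\sigma)(1-\rho_k), \tag{1.9}$$

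and

$$\|v_{k+1}\|^2\le\xi_k^2\|v_k\|^2+\frac{2}{(1-\sigma)c^2\|g_{k+1}\|^2}. \tag{1.10}$$

**Proof** The recursion holds with $\xi_k=\beta_{k+1}Q_k/Q_{k+1}\ge0$. We have $B_k=Q_k+(1-\lambda)\zeta_k\ge(1-\sigma)Q_k$. Together with (1.7), this identity gives

$$Q_{k+1}=\|g_{k+1}\|^2\,\frac{(1-\rho_k)B_k+\rho_kQ_k}{B_k}.$$

Therefore

$$\xi_k=\frac{\rho_kQ_k}{(1-\rho_k)B_k+\rho_kQ_k}\le\frac{\rho_k}{(1-\rho_k)(1-\sigma)+\rho_k}\le1-(1-\sigma)(1-\rho_k).$$

Squaring $v_{k+1}+g_{k+1}/Q_{k+1}=\xi_kv_k$ yields $\|v_{k+1}\|^2\le\xi_k^2\|v_k\|^2+2h_{k+1}/Q_{k+1}^2$. Now apply (1.5) and (1.8). ∎

**Algorithm 1.1**

Step 0 Choose $x_1$, and choose constants and a line search satisfying (a) or (b) of Theorem 1.1. Put $d_1=-g_1$ and $k=1$. Stop if $g_1=0$.

Step 1 Take any $\alpha_k>0$ accepted by the line search.

Step 2 Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 3 Choose $\beta_{k+1}$ satisfying (1.2) and (1.3), and form $d_{k+1}$ by (0.1).

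Step 4 Increase $k$ by one and return to Step 1.

When $f$ is bounded below, Wolfe-Powell steps exist along every descent direction, so the algorithm is well defined.

**Remark 1.1** By (1.4), PH⁺ with $\mu_1\le\mu_2+\mu_3$ and the SWP line search is an instance of Algorithm 1.1 provided that

$$\mu_1\sigma<\mu_2(1+\sigma)+\mu_3(1-\sigma). \tag{1.11}$$

This is weaker than the descent condition of [1], and it is automatic when $\sigma\le1/2$. For the parameters $(3,2,1,1)$ tested in [1], it holds for every $\sigma<1$. If $\mu_1<\mu_2$, the WWP line search suffices.

**Remark 1.2** Theorem 2.3 of [1] lets the parameters vary with $k$. Its hypotheses imply $\mu_{1k}\le\mu_{3k}$ and $\mu_{1k}\sigma\le\mu_{2k}(1-\sigma)$, so

$$\beta_{k+1}^{PH+}\le\frac{(1-\sigma)\|g_{k+1}\|^2}{(1-\sigma)\|g_k\|^2+\sigma y_k^Td_k}.$$

That setting is thus an instance of case (a), with $\lambda=\gamma=1-\sigma$ and $\theta=\sigma$.

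**Remark 1.3** Take $\gamma=1$, $\theta=1/2$ and the SWP line search. With $\lambda=0$, the algorithm includes the formula $\max\{0,\min\{\beta^{HS},\beta^{DY}\}\}$ of [5] for every $\sigma<1$. With $\lambda=1$, it includes the formula $\max\{0,\min\{\beta^{PRP},\beta^{FR}\}\}$ of [4] for $\sigma<1/2$.

## 2 Global convergence results

Let $\Omega=\{x:f(x)\le f(x_1)\}$, and let $D$ be its diameter, which may be infinite. Derivatives are measured in the operator norm. For real $p\ge1$, write $p=m+\nu$ with an integer $m\ge0$ and $0<\nu\le1$.

**Assumption A** The number $\Delta=f(x_1)-\inf f$ is finite, and $g$ is Lipschitz on $\Omega$ with constant $L>0$.

**Assumption B($p$)** If $p>1$, then $g$ is $m$ times continuously differentiable near the convex hull of $\Omega$, and for all $x,x'$ in this hull,

$$\|g(x)-g(x')\|\le L\|x-x'\|,\qquad \|\nabla^mg(x)-\nabla^mg(x')\|\le M\|x-x'\|^\nu.$$

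If $p=1$, nothing is required beyond Assumption A, and we put $M=L$.

The case $p=2$ is that of a Lipschitz Hessian. Let $T_x$ be the Taylor polynomial of $g$ of degree $m$ at $x$. For $x,x'\in\Omega$ and $z$ in the convex hull of $\Omega$,

$$\|g(x')-T_x(z)\|\le L\|x'-z\|+M\|z-x\|^p. \tag{2.1}$$

This follows from Taylor's formula if $p>1$, and from Assumption A and the triangle inequality if $p=1$. We also have

$$\|g(x)\|^2\le2L\Delta\qquad(x\in\Omega). \tag{2.2}$$

To see this, let $g(x)\ne0$ and $\varphi(t)=f(x-tg(x))$. Up to the first positive zero of $\varphi'$ the ray stays in $\Omega$, so $\varphi'(t)\le-(1-Lt)\|g(x)\|^2$ there. Hence there is no such zero before $1/L$, and integration over $[0,1/L]$ gives (2.2).

In the next three lemmas, Assumptions A and B($p$) hold, the iterates come from Algorithm 1.1, and

$$\|g_k\|\ge\varepsilon>0\qquad(1\le k\le N) \tag{2.3}$$

for some $N\ge1$. Put

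$$D_\varepsilon=\min\{D,\Delta/\varepsilon\},\qquad K=\frac{L\Delta}{\varepsilon^2}+\frac{M^{2/p}\Delta D_\varepsilon}{\varepsilon^{1+2/p}}.$$

By (2.2), $K\ge1/2$. In this section $C$ denotes constants depending only on $\delta,\sigma,c,\theta$ and $p$.

**Lemma 2.1** We have $\|v_k\|^2\le CN/\varepsilon^2$ for $k\le N$. The set $S=\{k<N:\rho_k\le1-\theta\}$ satisfies

$$|S|\le C\sqrt{NL\Delta}/\varepsilon.$$

**Proof** Since $\|v_1\|=1/\|g_1\|$ and $\xi_k\le1$, summing (1.10) gives the first claim and also

$$\sum_{k<N}(1-\xi_k^2)\|v_k\|^2\le CN/\varepsilon^2.$$

For $k\in S$ we have $1-\xi_k^2\ge(1-\sigma)\theta$. Thus $\sum_{k\in S}\|v_k\|^2\le CN/\varepsilon^2$.

As in the usual proof of the Zoutendijk condition, (0.3) gives $(1-\sigma)h_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. By (0.2) and (1.8),

$$f_k-f_{k+1}\ge\frac{\delta(1-\sigma)h_k^2}{L\|d_k\|^2}\ge\frac{\delta(1-\sigma)c^2}{L\|v_k\|^2}.$$

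Hence $\sum_{k\in S}\|v_k\|^{-2}\le CL\Delta$. The Cauchy-Schwarz inequality completes the proof. ∎

It remains to count the steps outside $S$. Gilbert and Nocedal [3] observed that nonnegative parameters make the directions turn slowly when the gradients stay away from zero. The next lemma gives a quantitative counterpart for the iterates: a part of the path with little decrease lies close to its chord. For $1\le a\le b\le N$, put

$$R_{ab}=\frac{(b-a)(f_a-f_b)}{\varepsilon},\qquad \Lambda_{ab}=\sum_{k=a}^{b-1}\|s_k\|,\qquad C_1=\frac{2}{c^2\delta}.$$

**Lemma 2.2** For $a<b$ there are numbers $0=t_a\le t_{a+1}\le\dots\le t_b=1$ such that

$$\|x_k-x_a-t_k(x_b-x_a)\|\le C_1R_{ab}\qquad(a\le k\le b). \tag{2.4}$$

Moreover,

$$\Lambda_{ab}\le\|x_b-x_a\|+C_1R_{ab}. \tag{2.5}$$

**Proof** By (1.8), $\|g_k\|/Q_k\le1/(c\varepsilon)$. Iterating (1.9) therefore gives

$$\|v_k-\xi_a\cdots\xi_{k-1}v_a\|\le\frac{k-a}{c\varepsilon}.$$

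Also $s_k=\alpha_kQ_kv_k$, and $\alpha_kQ_k\le(f_k-f_{k+1})/(c\delta)$ by (0.2) and (1.8). Consequently

$$s_k=\tau_kv_a+e_k,\qquad \tau_k\ge0,\quad\tau_a>0,\qquad \sum_{k=a}^{b-1}\|e_k\|\le\tfrac12C_1R_{ab}.$$

Put $t_k=\sum_{i=a}^{k-1}\tau_i\big/\sum_{i=a}^{b-1}\tau_i$. The vector in (2.4) equals $\sum_{i=a}^{k-1}e_i-t_k\sum_{i=a}^{b-1}e_i$, which proves (2.4). Both $\Lambda_{ab}$ and $\|x_b-x_a\|$ differ from $\|v_a\|\sum_{i=a}^{b-1}\tau_i$ by at most $\frac12C_1R_{ab}$, which proves (2.5). ∎

**Lemma 2.3** For every $\eta>0$, the set $\{1,\dots,N\}$ can be divided into at most

$$1+C\sqrt{NK}\left[(\varepsilon/\eta)^{1/2}+(\varepsilon/\eta)^{1/p}\right] \tag{2.6}$$

groups of consecutive indices with the following property. For each group there are a polynomial $P:\mathbb R\to\mathbb R^n$ of degree at most $m$ and nondecreasing numbers $t_k$ such that $\|g_k-P(t_k)\|\le\eta$ for all $k$ in the group.

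**Proof** Let $r>0$ and $0<\ell\le\infty$. Starting from the index $1$, form successive maximal groups $\{a,\dots,b\}$ with $R_{ab}\le r$ and $\Lambda_{ab}\le\ell$. Groups with one element are allowed. Every group but the last has $R_{a,b+1}>r$ or $\Lambda_{a,b+1}>\ell$.

The intervals $[a,b+1]$ have disjoint interiors. So $\sum\Lambda_{a,b+1}\le\Lambda_{1N}$, and the Cauchy-Schwarz inequality gives $\sum\sqrt{R_{a,b+1}}\le\sqrt{N\Delta/\varepsilon}$. The number of groups is therefore at most

$$1+\sqrt{\frac{N\Delta}{\varepsilon r}}+\frac{\Lambda_{1N}}{\ell}. \tag{2.7}$$

We claim that

$$\Lambda_{1N}\le C\sqrt{N\Delta D_\varepsilon/\varepsilon}. \tag{2.8}$$

Lemma 2.1 gives $\|s_k\|=\alpha_kQ_k\|v_k\|\le C(f_k-f_{k+1})\sqrt N/\varepsilon$. Summation proves (2.8) when $D\ge\Delta/\varepsilon$. When $D<\Delta/\varepsilon$, take $r=D$ and $\ell=\infty$. By (2.5), each group together with the step leaving it has length at most $(2+C_1)D$. By (2.7), there are at most $2\sqrt{N\Delta/(\varepsilon D)}$ groups. This proves (2.8).

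Now take $r=\eta/(2C_1L)$ and $\ell=(\eta/(2M))^{1/p}$, with $\ell=\infty$ if $M=0$. Then (2.7) and (2.8) give (2.6). For a group with $a=b$, let $P\equiv g_a$. Otherwise let $P(t)=T_{x_a}(x_a+t(x_b-x_a))$. By (2.1) and (2.4),

$$\|g_k-P(t_k)\|\le LC_1r+M\|x_b-x_a\|^p\le\eta.\qquad ∎$$

At a step outside $S$, the gradient must turn sharply or grow. A polynomial curve can turn sharply, or cross a given level, only a bounded number of times. This leads to the main theorem.

**Theorem 2.1** Suppose that Assumptions A and B($p$) hold, and that Algorithm 1.1 produces $\|g_k\|\ge\varepsilon>0$ for $1\le k\le N$. Then

$$N\le C\left(\frac{L\Delta}{\varepsilon^2}+\frac{M^{2/p}\,\Delta\,\min\{D,\Delta/\varepsilon\}}{\varepsilon^{1+2/p}}\right), \tag{2.9}$$

where $C$ depends only on $\delta,\sigma,c,\theta$ and $p$.

**Proof** Call an index $k<N$ *turning* if $\angle(g_k,g_{k+1})\ge\pi/4$, and *rising* if $\|g_{k+1}\|\ge\sqrt2\|g_k\|$. An index of neither kind has $g_{k+1}^Tg_k>\frac12\|g_{k+1}\|^2$, so it belongs to $S$ by (1.3).

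*Turning indices.* Apply Lemma 2.3 with $\eta=\varepsilon/20$, and fix a group. There $P(t_k)\ne0$ and $\angle(g_k,P(t_k))\le\arcsin(1/20)<\pi/16$. If $k$ is turning and both $k$ and $k+1$ are in the group, then $\angle(P(t_k),P(t_{k+1}))\ge\pi/8$.

We use the classical averaging argument of integral geometry (compare [14]). Let $w$ be uniformly distributed on the unit sphere. The probability that $w^TP(t_k)$ and $w^TP(t_{k+1})$ have opposite signs is $\angle(P(t_k),P(t_{k+1}))/\pi$. The polynomial $w^TP$ has at most $m$ sign changes. Taking expectations, we obtain

$$\sum_k\angle(P(t_k),P(t_{k+1}))\le\pi m.$$

Counting its last index as well, a group thus contains at most $8m+1$ turning indices. By (2.6) and $NK\ge1/2$, their total number is at most $C\sqrt{NK}$.

*Rising indices.* Put $\varepsilon_j=1.1^j\varepsilon$ for $j\ge0$. Assign to a rising index $k$ the least $j$ with $\|g_k\|\le\varepsilon_j$, and call $j$ its level. Then $\|g_k\|\ge\varepsilon_j/1.1$, so $\|g_{k+1}\|>1.2\varepsilon_j$. By (2.2), only levels with $1.1^j\le\sqrt{2K}$ occur. There are at most $C\sqrt K$ such levels.

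For level $j$, apply Lemma 2.3 with $\eta=\varepsilon_j/20$. If $k$ has level $j$ and lies in the same group as $k+1$, then

$$\|P(t_k)\|<1.1\varepsilon_j<\|P(t_{k+1})\|.$$

So the nonzero polynomial $\|P\|^2-(1.1\varepsilon_j)^2$, of degree at most $2m$, has a root in $(t_k,t_{k+1})$. These intervals are disjoint. Hence each group contains at most $2m+1$ rising indices of level $j$. Summing (2.6) over the levels that occur, we find that the number of rising indices is at most

$$C\sqrt K+C\sqrt{NK}\sum_{j\ge0}\left(1.1^{-j/2}+1.1^{-j/p}\right)\le C\sqrt{NK}.$$

The two counts and Lemma 2.1 give $N-1\le C\sqrt{NK}$. Since $1\le\sqrt{2NK}$, it follows that $N\le CK$. ∎

**Corollary 2.1** Suppose that Assumption A holds and Algorithm 1.1 does not stop.

(a) We have $\liminf_{k\to\infty}\|g_k\|=0$, whether or not $\Omega$ is bounded.

(b) If $\Omega$ is bounded and Assumption B(2) holds, then for every $N$,

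$$\min_{1\le k\le N}\|g_k\|^2\le C\,\frac{(L+MD)\Delta}{N}. \tag{2.10}$$

(c) If $\gamma<1$, then $\min_{k\le N}\|g_k\|^2\le C'L\Delta/N$ for every $N$, where $C'$ depends only on $\delta,\sigma,c$ and $\gamma$.

**Proof** If (a) failed, some $\varepsilon>0$ would satisfy (2.3) for all $N$, contrary to (2.9) with $p=1$. For (b), take $p=2$ and $\varepsilon=\min_{k\le N}\|g_k\|$. For (c), take the same $\varepsilon$ and $\theta=1-\gamma$. Then $|S|=N-1$, and the claim follows from Lemma 2.1 and (2.2). ∎

By Remark 1.2, part (c) strengthens Theorem 2.3 of [1]: it removes the bounded level set and supplies a rate. Theorem 2.1 and part (b) also cover $\gamma=1$, which includes PH⁺ with $\mu_1=\mu_2+\mu_3$ and the methods of Remark 1.3.

## 3 Worst-case examples

This section concerns PH⁺ with the SWP line search. If $h_k=\|g_k\|^2$ and $g_{k+1}^Td_k=0$, then (0.4) holds, $h_{k+1}=\|g_{k+1}\|^2$, and

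$$\beta_{k+1}^{PH+}=\gamma\,\frac{\max\{0,\|g_{k+1}\|^2-\kappa|g_{k+1}^Tg_k|\}}{\|g_k\|^2},\qquad \gamma=\frac{\mu_1}{\mu_2+\mu_3},\quad\kappa=\frac{\mu_4}{\mu_1}. \tag{3.1}$$

We call such a step *exact*. For any step, $\beta_{k+1}^{PH+}=0$ if

$$\|g_{k+1}\|\le\kappa\|g_k\|\,|\cos\angle(g_k,g_{k+1})|. \tag{3.2}$$

Fix a smooth cutoff $\chi(x)=\chi_0(\|x\|^2)$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Its derivatives have bounds independent of the dimension. Let $|\phi|_p$ be the sum of the supremum norms of $\phi,\nabla\phi,\dots,\nabla^{m+1}\phi$ and the $\nu$-Hölder constant of $\nabla^{m+1}\phi$. In this section constants may depend on $p$ and on the parameters of the method, but not on $\varepsilon\in(0,1)$ or the dimension.

Until Theorem 3.2 we assume $\mu_1=\mu_2+\mu_3$. A *block of length $T$* consists of a function $\phi\in C^\infty(\mathbb R^4)$ and PH⁺ iterates $z_1=0,z_2,\dots,z_T$ for $\phi$ such that:

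- $\phi(0)=0$, and $|\phi|_p\le C$ on the ball of radius $2$;
- all steps are exact and satisfy (0.2);
- $\|z_k\|\le1$, $\ C^{-1}\varepsilon\le\|\nabla\phi(z_k)\|\le C\varepsilon$, and $\phi(z_T)\ge-C\varepsilon$.

We construct two blocks and then show how to join many copies of a block.

**Lemma 3.1** There is $\Phi\in C^\infty(\mathbb R^4)$, with $\Phi(0)=0$ and every derivative of positive order bounded, on which PH⁺ has an infinite run $z_1=0,z_2,\dots$ of exact steps satisfying (0.2), with

$$\|\nabla\Phi(z_k)\|=1,\qquad \|z_k\|\le7\sqrt k.$$

**Proof** We interleave two planar FR sequences, of the kind studied by Powell [13], so that successive gradients are orthogonal. Identify $\mathbb R^4$ with $\mathbb C^2$. Let $q_0=0$, $q_1=1$ and $q_{j+1}=(1+\mathrm i/\sqrt j)q_j$ for $j\ge1$. Then $|q_j|^2=j$, and $q_{j+1}-q_j$ is a unit vector orthogonal to $q_j$. Put

$$d_k=(q_{\lceil k/2\rceil},q_{\lfloor k/2\rfloor})\quad(k\ge0),\qquad g_k=d_{k-1}-d_k\quad(k\ge1).$$

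Then $d_1=-g_1$, $\|g_k\|=1$ and $g_{k+1}^Td_k=g_{k+1}^Tg_k=0$. These vectors obey (0.1) and (3.1) with $\beta_{k+1}=1$.

Let $\alpha_1=1$ and $\alpha_k=1/(2\sqrt{\lfloor k/2\rfloor})$ for $k\ge2$. Starting from $z_1=0$ and $f_1=0$, define

$$z_{k+1}=z_k+\alpha_kd_k,\qquad f_{k+1}=f_k-\alpha_k.$$

These values satisfy (0.2).

Let $w_k=1+\mathrm iz_k^{(2)}$, where $z_k^{(2)}$ is the second complex coordinate of $z_k$. Then $w_1=w_2=1$, $w_{2j}=q_j$ and $w_{2j+1}=(q_j+q_{j+1})/2$ for $j\ge1$. In particular $|w_{2j}|^2=j$ and $|w_{2j+1}|^2=j+\frac14$. It follows that $|w_{k+1}|-|w_k|\ge\alpha_k/6$ for $k\ge2$, so

$$f_k-f_l\le6|w_l-w_k|\qquad(2\le k<l).$$

For $k\ge2$, the edge $w_{k+1}-w_k$ has length $1/2$ and makes an angle of at most $2\alpha_k$ with the next edge. If $f_k-f_l\le1/2$, all edges between $w_k$ and $w_l$ are within angle $1$ of the first, so $|w_l-w_k|\ge1/2$. Otherwise $|w_l-w_k|\ge1/12$. Using $w_1=w_2$ and $\|z_2-z_1\|=1$ for the first point, we obtain

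$$\|z_k-z_l\|\ge\tfrac1{12},\qquad |f_k-f_l|\le18\|z_k-z_l\|\qquad(k\ne l). \tag{3.3}$$

We have $|z_k^{(2)}|\le2\sqrt k$, and the two coordinates of $z_k$ differ by at most $\sum_{l<k}\alpha_l\le3\sqrt k$. Hence $\|z_k\|\le7\sqrt k$.

By (3.3), the function $\inf_k(f_k+18\|x-z_k\|)$ is $18$-Lipschitz and equals $f_k$ at $z_k$. Let $\Phi_1$ be its convolution with a mollifier supported in the unit ball. Every derivative of $\Phi_1$ of positive order is bounded, and $|\Phi_1(z_k)-f_k|\le18$. Put

$$\Phi(x)=\Phi_1(x)+\sum_k\chi(50(x-z_k))\left[f_k-\Phi_1(z_k)+(g_k-\nabla\Phi_1(z_k))^T(x-z_k)\right].$$

The summands have disjoint supports and uniformly bounded derivatives of each order. Finally, $\Phi(z_k)=f_k$ and $\nabla\Phi(z_k)=g_k$. ∎

The PH⁺ iteration and the line search conditions are invariant under positive rescaling of $f$ and $x$. Put $\ell=\varepsilon^{1/p}$ and

$$\phi_\varepsilon(x)=\varepsilon\ell\,\Phi(x/\ell). \tag{3.4}$$

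This function has the run $\ell z_k$, with all gradient norms equal to $\varepsilon$. It satisfies $|\phi_\varepsilon(x)|\le C\varepsilon\|x\|$ and $\|\nabla^r\phi_\varepsilon\|\le C\ell^{p+1-r}$ for $1\le r\le m+2$. Since $\min\{\ell^\nu,\ell^{\nu-1}t\}\le t^\nu$ for $t\ge0$, the $\nu$-Hölder constant of $\nabla^{m+1}\phi_\varepsilon$ is at most $C$. Thus, for small $\varepsilon$, (3.4) gives a block of length $\lfloor\varepsilon^{-2/p}/49\rfloor$.

**Lemma 3.2** If $\delta\le1/2$ and $\varepsilon$ is small, there is a block of length at least $C^{-1}\varepsilon^{-1}$.

**Proof** It suffices to work in $\mathbb R^2$. Put $b=1/(1+\kappa)$, $\omega=\sqrt{(1+b)/(1-b)}$ and $\phi_0(s,t)=-\varepsilon s+t^2/2$. Define

$$z_k=\varepsilon\left(2\omega^2(k-2),(-1)^k\omega\right)\quad(k\ge2),\qquad \bar d_k=\varepsilon\left(\frac1{1-b},-\frac{(-1)^k\omega}{1+b}\right)\quad(k\ge1).$$

For $k\ge2$, the gradient at $z_k$ is $g_k=\varepsilon(-1,(-1)^k\omega)$. Direct calculation gives

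$$z_{k+1}=z_k+2(1+b)\bar d_k,\qquad \bar d_k=-g_k+b\bar d_{k-1},$$

$$g_k^T\bar d_{k-1}=0,\qquad g_{k+1}^Tg_k=-b\|g_k\|^2.$$

Formula (3.1) returns $1-\kappa b=b$. Each step minimizes a convex quadratic along a line, so (0.2) holds for $\delta\le1/2$.

To start this run, put $u=\bar d_1/\|\bar d_1\|$, $z_1=z_2-u/2$ and $G=\|g_2\|^2/(b\|\bar d_1\|)$. The number $G$ is a constant multiple of $\varepsilon$. The first coordinate of $z_1$ is a negative constant, while all later points have nonnegative first coordinate. With a cutoff of fixed radius, replace $\phi_0$ near $z_1$ by the affine function with gradient $-Gu$ and value $\phi_0(z_2)+G/2$ at $z_1$, leaving it unchanged near the later points.

The step from $z_1$ to $z_2$ is then exact and satisfies (0.2). By (3.1), the next direction is $-g_2+(\|g_2\|^2/G)u=\bar d_2$. Translate so that $z_1=0$ and the value there is $0$. For a suitable $C$, the first $\lceil C^{-1}\varepsilon^{-1}\rceil$ points lie in the unit ball, and the total decrease along them is $O(\varepsilon)$. ∎

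**Lemma 3.3** Given a block of length $T$, there are $n$ and $f\in C^\infty(\mathbb R^n)$ with $|f|_p\le C$ on which PH⁺ has an SWP run such that $D\le106$ and $\|g_k\|\ge C^{-1}\varepsilon$ for all $k\le T/\varepsilon$.

**Proof** Let $\bar g$ and $\bar d$ be the gradient and direction at $z_T$. Put $u=\bar d/\|\bar d\|$ and $a=-\nabla\phi(0)/\|\nabla\phi(0)\|$. Choose a constant $0<\tau\le\min\{\sigma,\kappa/100\}$ so small that

$$A:=\tau^{-4}\|\nabla\phi(0)\|\ge\|\bar g\|.$$

Enlarge $\mathbb R^4$ to $V=\mathbb R^6$ by adding orthonormal vectors $e,e'$. Since $\|\bar d\|\ge\|\bar g\|$, the unit vector along $Ae+(A^2/\|\bar g\|^2)\bar d$ has the form $u'=u\cos\psi+e\sin\psi$ with $0<\psi\le\pi/4$. Put $u''=-u\sin\psi+e\cos\psi$, and define five points of $V$:

$$o=10e',\quad b_0=o-50a,\quad b_1=o+z_T+10u,\quad b_2=b_1+10u',\quad b_3=b_2+10u''.$$

We have $9\le\|b_i-o\|\le31$ for $i=1,2,3$. The lower bounds follow by projecting on $u$ for $i=1,2$ and on $u'$ for $i=3$. Hence the five points are at mutual distance at least $9$.

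Let $\mathbb R^n$ be the orthogonal sum of $J=\lceil1/\varepsilon\rceil$ copies of $V$, and mark the objects of copy $j$ with a superscript $j$. All five points have $e'$-coordinate $10$, so points of different copies are more than $14$ apart.

The run follows the block in copy $j$ from $o^j$ to $o^j+z_T^j$. For $j<J$ it then visits

$$b_1^j,\qquad b_2^j,\qquad b_3^j,\qquad b_0^{j+1},\qquad o^{j+1}.$$

At these points we prescribe the gradients

$$-Ae^j,\qquad -\tau A(u'')^j,\qquad -\tau^2Aw^j,\qquad -\tau^3Aa^{j+1},\qquad -\tau^4Aa^{j+1},$$

where $w^j$ is the unit vector from $b_3^j$ to $b_0^{j+1}$. The last of them is the initial gradient of the next block. We check that these are PH⁺ steps satisfying (0.4).

The step to $b_1^j$ is exact, and by (3.1) the next direction is along $(u')^j$. The step to $b_2^j$ is also exact. There (3.2) holds because $\tau\le\kappa\cos\psi$, so the next direction is the negative gradient.

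For the remaining three steps, observe that

$$\|b_0^{j+1}-b_3^j\|<100,\qquad (u'')^Tb_3\ge9-10\sin\psi>1,\qquad |a^Tb_0|=50.$$

The cosines between successive gradients are therefore at least $1/100$ in absolute value. The gradient norm is multiplied by $\tau$ each time, so (3.2) holds and each direction is the negative gradient. Condition (0.4) follows from $\tau\le\sigma$. In particular, the method starts afresh at $o^{j+1}$.

Prescribe function values starting with $0$ at $o^1$. Use the decreases of $\phi$ within blocks, and put $f_{k+1}=f_k+g_k^Ts_k$ on connecting steps. Then (0.2) holds. Each copy loses at most $C\varepsilon$, so all values lie in $[-C,0]$.

To each $b=o^j$ attach the function $\phi_b$ obtained by composing $\phi$ with the projection on the $j$th copy of $\mathbb R^4$ and adding the prescribed value at $o^j$. To each visited point $b=b_i^j$ attach the affine function $\phi_b$ with the prescribed value and gradient. Put

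$$f(x)=1+\sum_b\chi(x-b)(\phi_b(x)-1).$$

The supports are disjoint, so $f$ has all the prescribed values and gradients. The product rule gives $|f|_p\le C$. The set $\{f\le0\}$ lies in the union of the supports, which is contained in the ball of radius $53$ about the origin. ∎

**Theorem 3.1** Let $\mu_1=\mu_2+\mu_3$, $0<\delta\le1/2$, $\delta<\sigma<1$ and $p\ge1$. There is $c_0>0$ such that the following hold for all sufficiently small $\varepsilon$.

(a) In some dimension there are a smooth function and a starting point satisfying Assumptions A and B($p$) with $L,M,\Delta,D\le1$, and an SWP run of PH⁺, such that

$$\|g_k\|\ge\varepsilon\quad\text{for all }k\le c_0\,\varepsilon^{-\max\{2,\,1+2/p\}}.$$

(b) If no bound is imposed on $D$, the same holds in $\mathbb R^4$ for all $k\le c_0\,\varepsilon^{-2-2/p}$.

**Proof** For (a), apply Lemma 3.3 to the block (3.4) if $p\le2$, and to the block of Lemma 3.2 if $p>2$.

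For (b), take $f(x)=\chi(\varepsilon x)\phi_\varepsilon(x)$. The estimates following (3.4) give $|f|_p\le C$. The run $\ell z_k$ is unaffected by the cutoff as long as $7\ell\sqrt k\le1/\varepsilon$, that is, for $k\le\varepsilon^{-2-2/p}/49$.

In both cases, replace $f(x)$ by a small constant multiple of $f(106x)$. This makes the required constants at most $1$ and changes the gradient norms only by a constant factor. Renaming $\varepsilon$ completes the proof. ∎

Finally, the restriction on $\mu_1$ cannot be removed from Corollary 2.1(a).

**Theorem 3.2** Let $\mu_1>\mu_2+\mu_3$ and $0<\delta<\sigma<1$. There is a bounded function $f\in C^\infty(\mathbb R^3)$, with every derivative bounded, on which PH⁺ has an infinite SWP run with $h_k=\|g_k\|^2=1$ for all $k$.

**Proof** Here $\gamma>1$. Start with a unit vector $g_1$ and $d_1=-g_1$. Choose $g_{k+1}$ to be a unit vector orthogonal to $g_k$ and $d_k$. By (3.1), $d_{k+1}=-g_{k+1}+\gamma d_k$, so $\|d_k\|\ge\gamma^{k-1}$.

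Put $x_1=0$ and $f_1=0$. The balls of radius $5$ about $x_1,\dots,x_k$ cover a length of at most $10k$ on the ray from $x_k$ along $d_k$. We can therefore choose $x_{k+1}$ on this ray, outside these balls, with $\|s_k\|\le11k$. Put $f_{k+1}=f_k+g_k^Ts_k$. Then (0.2) holds, and

$$0<f_k-f_{k+1}=\|s_k\|/\|d_k\|\le11k\gamma^{1-k}.$$

So the sequence $f_k$ is bounded. The function

$$f(x)=\sum_k\chi(x-x_k)\left[f_k+g_k^T(x-x_k)\right]$$

has all the required properties. ∎

## 4 Conclusions and future work

With the SWP line search and condition (1.11), PH⁺ converges globally on all functions satisfying Assumption A exactly when $\mu_1\le\mu_2+\mu_3$. If the inequality is strict, it needs $O(\varepsilon^{-2})$ iterations under that assumption alone. If equality holds and $\delta\le1/2$, Theorems 2.1 and 3.1 give the following dimension-free worst-case iteration counts for fixed $L$, $M$ and $\Delta$.

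| Smoothness | Fixed bound on $D$ | No bound on $D$ |
|---|---|---|
| $1\le p<2$ | $\Theta(\varepsilon^{-1-2/p})$ | $\Theta(\varepsilon^{-2-2/p})$ |
| $p\ge2$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2-2/p})$ |

In this case, on bounded level sets, a Lipschitz Hessian is the least smoothness on the Hölder scale that gives the order $\varepsilon^{-2}$, and further smoothness does not lower the exponent.

These results count iterations and do not include the trial points of the line search. The lower bounds use unfavourable admissible steplengths, and in Theorem 3.1(a) the dimension grows with $1/\varepsilon$. We have not determined the exact exponents for bounded level sets in a fixed dimension, or for bounded level sets when $\mu_1>\mu_2+\mu_3$.
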